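# FORGETTING WITHOUT CLUSTERING: LIMIT MAPS OF ATTENTION WITH DEPTH MEMORY

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-depth model of Attention Residuals, each token is a weighted average of its embedding and its earlier attention outputs. When old contributions fade at a common rate, the tokens are known to cluster at two poles for a class of attention matrices. We ask which input-to-output maps can appear at infinite depth if old contributions still fade, but not at a common rate. We consider one fixed causal head whose symmetric value matrix has distinct positive eigenvalues, and we find an exact condition on the query–key product. Under this condition, there are smooth nonnegative history kernels with a bounded memory window whose limit maps, on all tokens after the first, are exactly the continuous, causal, null-homotopic maps. This holds for prompts of any length placed behind a prefix from a fixed open set. For block query–key products the condition is the sign of one scalar, and the opposite sign forces a single cluster under every forgetful kernel. Without a prefix, in the known clustering regime, each token of almost every input is either confined to a half-space or locally a universal approximator.

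## 1 Introduction

Attention Residuals form the input of a layer as a normalized combination of the embedding and the outputs of earlier layers (Kimi Team, 2026). *Depth with Memory* (Anonymous, 2027) models this mechanism by a Volterra equation with prescribed history kernels. Under *common reweighting*, all stored contributions of a token lose weight at the same relative rate, and the equation reduces to an ODE. For a class of fixed attention matrices, that paper proves that almost every input is sent to the two leading eigenvector poles of the value matrix. The limit retains one sign per token.

This conclusion agrees with what is known for ordinary residual connections (Geshkovski et al., 2023; Karagodin et al., 2024; Nguyen et al., 2026). It might therefore seem that common reweighting is a technical convenience. Both attention and the history kernel take convex combinations, the value matrix favours one axis, and the embedding is eventually forgotten. We test this expectation by asking:

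> *If the history kernels are required only to forget, which maps from inputs to token directions can be limit points at infinite depth?*

For a large and explicit class of heads, the answer is every map permitted by causality and topology. The head stays fixed, and there is no feed-forward layer, extra coordinate or trained readout. Only nonnegative scalar weights are chosen. We prove three results.

- **Confinement or universality (Section 4, Theorem 4.5).** For the block query–key products of Anonymous (2027) and almost every input, each token has two possibilities. Either no kernel can move it out of a fixed half-space, or kernels can make it approximate every continuous causal function near that input.
- **The full set of limit maps (Section 5, Theorem 5.1).** Under a spanning condition on the query–key product, one family of kernels with a bounded window has every continuous, causal, null-homotopic map as a uniform limit point. The condition holds whenever the leading eigenvector has positive score against itself. The required prefix does not depend on the target, the accuracy or the prompt length.
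- **A sharp threshold (Section 5, Theorem 5.2).** The spanning condition is necessary. For the query–key product $m_0I$, every forgetful kernel gives a single cluster if $m_0<0$, whereas all the limit maps above occur if $m_0>0$.

As in the model we start from, kernels may depend on the position of a token but not on its content. We do not claim that softmax depth queries realize them.

## 2 Background

**Causal attention.** There are $N$ tokens in $\mathbb R^d$, with $d\ge2$. Let $W$ be the query–key product and put $A=W/\sqrt d$. Write $\mathbb S=\mathbb S^{d-1}$ and $\hat z=z/|z|$. After the self score is subtracted, the output of token $i$ is

$$
F_i(z_1,\dots,z_i)=\frac{\sum_{j\le i}\omega(\hat z_i,\hat z_j)V\hat z_j}{\sum_{j\le i}\omega(\hat z_i,\hat z_j)},
\qquad \omega(x,y)=\exp\langle x,A(y-x)\rangle. \tag{1}
$$

For unit vectors, $\omega(x,x)=1$ and $\omega(x,y)\ge\omega_*:=\exp(-2\|A\|)$. The following assumption holds throughout.

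**Assumption 1.** *In an orthonormal basis $e_1,\dots,e_d$, we have $V=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\dots>\lambda_d>0$.*

Put $e=e_1$. We call $h(z)=\langle z,e\rangle$ the *height* of $z$ and write $z^\perp=Pz=z-h(z)e$. All half-spaces have the origin on their boundary.

**The memory equation.** History kernels are continuous nonnegative functions $a_i,K_i$ satisfying $a_i(t)+\int_0^tK_i(t,s)\,ds=1$. For an input $U=(u_1,\dots,u_N)$, the model is

$$
z_i(t)=a_i(t)u_i+\int_0^tK_i(t,s)F_i(z_1(s),\dots,z_i(s))\,ds,\qquad x_i=\hat z_i. \tag{2}
$$

Solutions are required to be continuous and nonvanishing. The kernels are *forgetful* if

$$
a_i(t)+\int_0^TK_i(t,s)\,ds\longrightarrow0\quad\text{as }t\to\infty,\text{ for every }T\text{ and }i.
$$

They are *windowed* if $a_i(t)=0$ and $K_i(t,s)=0$ whenever $t\ge2$ and $s\le t-2$. Windowed kernels are forgetful.

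**The two-pole regime.** We say that $W$ has *block form* if $W=\operatorname{diag}(m_0,\,m_1I_{d-1}+B)$ with $B^\top=-B$. With $b=m_0/\sqrt d$ and $q=h(x)$, this gives

$$
\omega(x,\pm e)=\frac{\exp(\pm bq)}{E(q)},\qquad E(q)=\exp\frac{m_1+(m_0-m_1)q^2}{\sqrt d}. \tag{3}
$$

Anonymous (2027, Theorem 5.1) assumes block form with $m_0>0$ and $m_1<m_0+\sqrt d/2$, together with an inequality that keeps the radii positive. Its kernels obey $\dot a_i=-\gamma_ia_i$ and $\partial_tK_i=-\gamma_i(t)K_i$, where $\gamma_i>0$ and $\int_0^\infty\gamma_i=\infty$. Such kernels are forgetful. Its conclusion is that each $x_i(t)$ tends to $e$ or $-e$ for almost every input. Other related work is discussed in Appendix B.

## 3 Programming the History Kernel

### 3.1 Finite programs

Let $\mathcal X$ be a product of $N$ compact subsets of $\mathbb R^d\setminus\{0\}$. We equip Lipschitz functions on $\mathcal X$ with the norm $\sup|y|+\operatorname{Lip}(y)$. Closures and approximations refer to this norm unless they are called uniform. Functions attached to token $i$ depend only on $U_{\le i}=(u_1,\dots,u_i)$.

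A *state* gives each token a finite list of $\mathbb R^d$-valued functions and a *current function*. The latter is a specified nonnegative combination of the list that vanishes nowhere. In the *initial state*, the only list entry and the current function of token $i$ are $U\mapsto u_i$. A *program* is a finite sequence of two kinds of step.

- A **write** appends $F_i$, evaluated at the current functions, to the list of each token $i$.
- A **move** replaces a current function by another nonnegative combination of the same list. Every function on the segment joining the two must vanish nowhere.

Between programs we also allow *discarding*. This replaces each list by finitely many nonnegative combinations of its entries, one of which is the current function.

**Lemma 3.1 (Realization).** *Consider a sequence of programs from the initial state, with discarding allowed. Assign their steps to consecutive depth intervals with no finite accumulation point. There are smooth history kernels for which (2) has a unique global solution for every $U\in\mathcal X$, with the following property. At the end of each step, $z_i(t;\cdot)$ is the current function, expanded in the embedding and the written outputs and divided by the sum of its coefficients. During a step, the kernels weight only the sources in its initial and final expansions.*

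The proof is in Appendix C.1.

### 3.2 Attainable functions

Fix a state. Let $\mathcal C_i$ be the closure of the set of all nonnegative combinations of the $i$th list after any program. Let $\mathcal N_i$ be the path component of the current function among the nowhere vanishing elements of $\mathcal C_i$. An *output* of token $i$ is a function $F_i(y_1,\dots,y_i)$ with $y_j\in\mathcal N_j$.

**Lemma 3.2 (Closure).**

*(a) Each $\mathcal C_i$ is a convex cone. The set $\mathcal N_i$ is relatively open and closed among its nowhere vanishing elements. Running a program changes neither set.*

*(b) Given $y_j\in\mathcal N_j$, a program can bring all current functions arbitrarily close to the $y_j$. Hence every output of token $i$ can be written with arbitrarily small error, and belongs to $\mathcal C_i$.*

*(c) For a single input and the initial state, every solution of (2), with any history kernels, satisfies $z_i(t)\in\mathcal C_i$.*

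The proof is in Appendix C.2.

## 4 What a Single Token Can Compute

Holding the predecessors of token $i$ at poles $s_je$, with $s_j=\pm1$, gives the *parked field*

$$
f(z)=F_i(s_1e,\dots,s_{i-1}e,z)=\alpha(\hat z)V\big(\hat z+g(\hat z)e\big),
\qquad g(x)=\sum_{j<i}s_j\omega(x,s_je). \tag{4}
$$

Here $\alpha>0$ is the self-attention weight. The field is bounded, real-analytic and invariant under positive scaling of $z$.

We call $f$ *regular* in either of two cases: all $s_j=1$; or $W$ has block form with $m_0>0$ and $\sum_js_j\ge0$. The next four lemmas assume that $f$ is regular and that $s_je\in\mathcal N_j$ for $j<i$. They also hold with $-e$ in the role of $e$. Their proofs are in Appendices C.3–C.6.

**Lemma 4.1 (One constant).** *Suppose that $y\in\mathcal N_i$ never equals a negative multiple of $e$, and that $h(f(y))>0$ on $\mathcal X$. Then the constant function $e$ belongs to $\mathcal N_i$.*

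Nonnegative weights cannot subtract. The next lemma recovers subtraction, and every other linear operation, from the normalization inside $f$.

**Lemma 4.2 (Jacobians).** *The closed convex cone generated by finite products of the matrices $Df(c)$, $c\ne0$, contains every $d\times d$ matrix.*

Differentiating at $c$ requires an exactly constant function. Steering one input only gives functions that are nearly constant around it. The next lemma removes the variation, on a set of inputs that does not shrink with the desired accuracy. Put $\mathbf c=(e_1,-e_1,\dots,e_d,-e_d)$.

**Lemma 4.3 (All constants).** *There is a closed ball $\mathcal B$ centred at $\mathbf c$, depending only on $f$, with the following property. If $y_1,\dots,y_{2d}\in\mathcal C_i$ jointly take values in $\mathcal B$ and $y_1\in\mathcal N_i$, then $\mathcal C_i$ contains all constants and $e\in\mathcal N_i$.*

**Lemma 4.4 (Algebra).** *Suppose that $\mathcal C_i$ contains all constants and $e\in\mathcal N_i$.*

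*(a) There is a closed unital algebra $\mathcal A_i$ of scalar functions such that $\mathcal C_i=\mathcal A_i^d$.*

*(b) If $j<i$ and $y\in\mathcal C_j$, then $y^\perp\in\mathcal C_i$. If $y^\perp$ vanishes nowhere, then $y\in\mathcal C_i$.*

*(c) If $\mathcal A_i$ separates the values of $U_{\le i}$, then every continuous null-homotopic $\mathbb S$-valued function of $U_{\le i}$ is a uniform limit of elements of $\mathcal N_i$.*

These lemmas leave no intermediate behaviour in the two-pole regime.

**Theorem 4.5 (Confinement or universality).** *Let $W$ have block form with $m_0>0$ and $m_1<m_0+\sqrt d/2$. For almost every input $U^0$ and every token $i$, exactly one of the following holds.*

1. *One closed half-space contains $z_i(t;U^0)$ for all history kernels and all depths at which the solution exists.*
2. *There is a compact neighbourhood of $U^0$ on which every continuous $\mathbb S$-valued function of $U_{\le i}$ is a uniform limit of maps $x_i(1;\cdot)$ produced by smooth history kernels.*

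The proof is in Appendix C.7. Both alternatives occur on open sets, by Theorem 5.1 and Remark 5.6.

## 5 Universal Regime for the Multiple-Token System

The condition that governs infinite depth is

$$
\text{no closed half-space contains }\ \{x+\omega(x,e)e:x\in\mathbb S\}. \tag{S}
$$

It says that the outputs of token 2 can still surround the origin once token 1 has reached $e$. Taking $x=\pm e_1,\dots,\pm e_d$ shows that (S) holds for **every $W$ with $\langle e,We\rangle>0$**.

For block form, the set in (S) is invariant under orthogonal maps fixing $e$. It spans $\mathbb R^d$ and contains $2e$. Consequently (S) is equivalent to

$$
\sigma(W):=\min_{-1\le q\le1}\Big(q+\frac{\exp(bq)}{E(q)}\Big)<0. \tag{5}
$$

For $W=m_0I$, the sign of $\sigma(W)$ is that of $-m_0$.

Let $\mathcal H(\mathcal X)$ be the set of tuples $\Phi=(\Phi_2,\dots,\Phi_N)$ in which $\Phi_i:\mathcal X\to\mathbb S$ is continuous, is homotopic to a constant, and depends only on $U_{\le i}$.

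**Theorem 5.1 (All limit maps).** *Assume (S). Let the integer $p$ and the compact set $\mathcal D\subset\mathbb R^d\setminus\{0\}$ satisfy one of the following.*

*(i) $p>1+2\exp(2\|A\|)$, and $\mathcal D$ contains no negative multiple of $e$.*

*(ii) $W$ has block form with $m_0>0$, $p=3$, and $|h(\hat u)|\le q_0$ on $\mathcal D$. Here $q_0\in(0,1)$ depends only on $m_0/\sqrt d$ and $m_1/\sqrt d$.*

*There is a product $\mathcal P$ of $p$ closed balls of positive radius, depending only on $W,V,p$, with the following property. Let $N\ge p$ and $\mathcal X=\mathcal P\times\mathcal D^{N-p}$. There is $r>0$ such that, for all sequences $\Phi^k\in\mathcal H(\mathcal X)$ and $\varepsilon_k>0$, some smooth windowed kernels give a unique global solution on $\mathcal X$ with*

$$
\sup_{U\in\mathcal X}|z_i(k;U)-r\Phi_i^k(U)|<\varepsilon_k
\qquad(2\le i\le N,\quad k=1,2,\dots). \tag{6}
$$

*In particular, for one such family of kernels, the set of uniform limit points of $(x_2,\dots,x_N)(t;\cdot)$ as $t\to\infty$ is exactly $\mathcal H(\mathcal X)$.*

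If $\mathcal D$ is a finite vocabulary, the homotopy condition is automatic. Every causal assignment of directions to prompts is then a limit point.

**Theorem 5.2 (Necessity and collapse).** *Consider a global solution of (2) with forgetful kernels and $h(u_1)\ne0$. Put $s=\operatorname{sign}h(u_1)$. Then $z_1(t)\to s\lambda_1e$, and the following hold.*

*(a) If (S) fails, all limit points of $z_2(t)$ lie in one closed half-space. Thus (6) cannot hold for all target sequences on any set of inputs with nonempty interior.*

*(b) If $W$ has block form and $\sigma(W)>0$, then $z_i(t)\to s\lambda_1e$ for every $i$.*

The proofs are in Appendices C.11 and C.12. The construction for Theorem 5.1 has three stages.

- We find one prefix at which every token after the first can be pointed in any direction (Lemma 5.3).
- Causal induction turns this into universal approximation on all of $\mathcal X$ (Lemma 5.4).
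- We copy everything needed into fresh outputs, so that older ones can be discarded (Lemma 5.5).

**Lemma 5.3 (A steerable prefix).** *Assume (S). For every $p\ge2$ there is a single input $(u_1,\dots,u_p)$, with $h(u_1)>0$ and $u_1^\perp\ne0$, at which $\mathcal C_2=\dots=\mathcal C_p=\mathbb R^d$.*

Call a state *complete* if $e\in\mathcal N_j$ for every $j$ and the following holds for each $i\ge2$. The cone $\mathcal C_i$ contains all constants, and $\mathcal A_i$ contains a finite family $\phi$ such that, for some $c>0$,

$$
|\phi(U)-\phi(U')|\ge c\,|U_{\le i}-U'_{\le i}|\qquad(U,U'\in\mathcal X). \tag{7}
$$

**Lemma 5.4 (Initialization).** *Under the hypotheses of Theorem 5.1, $\mathcal P$ can be chosen so that the initial state on $\mathcal X$ is complete.*

**Lemma 5.5 (Renewal).** *Assume (S). From any complete state, a program followed by discarding gives a complete state whose lists use only outputs written during that program.*

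These lemmas are proved in Appendices C.8–C.10.

*Remark 5.6.* Exponential growth of the prefix length in (i) cannot be avoided. For $A=bI$ with $b>0$, the entropy estimate of Anonymous (2027, eq. (33)) gives $F_i=V(x_i+v)$ with $|v|^2\le2\log i/b$. Put $\kappa=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$. If $\log i\le b\kappa^2/4$, then

$$
\lambda_2(2^{-1/2}+|v|)\le\lambda_1(2^{-1/2}-|v|).
$$

Hence the writes and moves of token $i$ preserve the cone $|z^\perp|\le h(z)$, whatever its predecessors do.

*Remark 5.7.* Case (ii) covers all matrices of Anonymous (2027) whose value eigenvalues are distinct, and $\mathcal X$ has nonempty interior when $\mathcal D$ does. So forgetting cannot replace common reweighting in that paper's theorem. Some restriction on multiplicities is needed here. For $W=m_0I$, rotations of a multiple eigenspace commute with (2), which rules out universality on any open set.

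## 6 Conclusion

For block query–key products, forgetful memory leads to one cluster when $\sigma(W)>0$ and permits every admissible limit map when $\sigma(W)<0$. The known two-pole regime lies on the second side. Its clustering therefore depends on how the kernel forgets. The same head, with another windowed kernel, can keep computing arbitrary continuous functions of the prompt at arbitrarily large depth.

**Limitation.** We bound neither the number of program steps per unit depth nor the derivatives of the kernels. The targets are approached along integer depths, and the tokens move in between. When (S) fails and Theorem 5.2(b) does not apply, we constrain only the first two tokens.

**Future work.** It remains open whether one kernel shared by all tokens suffices, and whether content-dependent softmax weights have the same power.

# Appendix

## A Additional Background

The scalar Lipschitz functions on $\mathcal X$ form a Banach algebra. Let $y$ be Lipschitz and let $\psi$ be smooth near $y(\mathcal X)$. After a cutoff, $\psi$ is smooth on a ball containing $y(\mathcal X)$, and $\|\psi\circ y\|\le\|\psi\|_{C^1}(1+\|y\|)$. We use three facts.

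- **(L1)** The map $v\mapsto\psi(y+v)$ is continuous at zero, and its Taylor expansions hold in the Lipschitz norm. This follows by applying the bound above to the integral remainder.
- **(L2)** A closed unital subalgebra that contains the coordinates of $y$ contains those of $\psi\circ y$. Indeed, polynomials are dense in $C^1$ of a closed ball.
- **(L3)** Suppose that $\psi$ fixes the centre of a closed ball on which $\sup\|D\psi\|<1$, and that $y$ takes values in this ball. Then the iterates $\psi^k(y)$ converge to the centre in the Lipschitz norm.

We also use that a dense convex subset of a finite-dimensional vector space is the whole space. In particular, a set that lies in no closed half-space generates $\mathbb R^d$ as a convex cone.

## B Related Work

**Token dynamics.** Karagodin et al. (2024) conjectured two-pole clustering for causal attention with distinct positive value eigenvalues. Nguyen et al. (2026) obtain results towards this conjecture for block query–key products, and Yi (2026) finds stable clusters not prescribed by the value spectrum. These works concern dynamics without depth memory. Equation (2), the parked field and the monotone function in Appendix C.7 come from Anonymous (2027). The argument there that at most one scalar trajectory is exceptional is in the spirit of Nguyen et al. (2026, Theorem 3.1).

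**Approximation with frozen weights.** Causal transformers with freely chosen attention and feed-forward weights are universal; see Furuya et al. (2026). Marcotte and Bruna (2026) interpolate finitely many sequences using a finite collection of frozen attention blocks. Petrov et al. (2024) and Hsu and Lai (2026) obtain universality by choosing a prompt for the target. Giannou et al. (2023) tune only normalization parameters. Theorem 5.1 uses one given head, convex scalar weights and a prefix independent of the target. It is uniform on compact sets, and it persists at infinite depth although old outputs are erased.

**Memory and methods.** Delays can make neural differential equations universal when the vector field may be chosen (Zhu et al., 2021; Kuehn and Kuntz, 2025). Here the field is fixed. Extracting linear maps and squares by difference quotients is a standard device (Leshno et al., 1993; Kidger and Lyons, 2020). Enlarging a cone of available operations by limits follows the saturation method of control theory (Jurdjevic and Kupka, 1981). Using stored states to stabilize a configuration, as in Lemma 4.3, is related to delayed feedback control (Pyragas, 1992).

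## C Proofs of Theorems and Lemmas

### C.1 Proof of Lemma 3.1

For the $\ell$th write, choose a smooth probability density $\varrho_\ell$ supported inside its interval. Expand the current function of token $i$ with coefficient $c_{i0}$ on the embedding and $c_{i\ell}$ on the $\ell$th written output. Keep these coefficients constant during writes. During moves, interpolate them linearly, using a smooth parameter that is constant near both endpoints. Put

$$
M_i(t)=\sum_{\ell\ge0}c_{i\ell}(t)>0,\qquad
a_i(t)=\frac{c_{i0}(t)}{M_i(t)},\qquad
K_i(t,s)=\sum_{\ell\ge1}\frac{c_{i\ell}(t)}{M_i(t)}\varrho_\ell(s).
$$

If there are finitely many steps, keep the coefficients constant afterwards. These are smooth history kernels.

On each interval, the right side of (2) involves only earlier intervals, so it determines the solution uniquely. During a write the solution is constant in depth. Integration against $\varrho_\ell$ therefore returns exactly the written output, because $F_i$ ignores positive scaling. The claimed formula follows by induction, and the rule for moves prevents vanishing. ∎

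### C.2 Proof of Lemma 3.2

(a) Reversing the moves of a program restores the current functions and keeps everything written. Any two programs can thus be run in succession. This proves convexity and invariance under programs. Sufficiently close nowhere vanishing elements of $\mathcal C_i$ are joined by a nowhere vanishing segment, so path components are relatively open and closed.

(b) Replace a path from the current function to $y_j$ by a nowhere vanishing polygon. By (a), one program makes close approximations of all its vertices available, for all $j$, and restores the current functions. Move along the approximating polygons. The assertion about outputs follows from (L1).

(c) On a partition $(t_n)$ of $[0,t]$, define

$$
z_i^n=a_i(t_n)u_i+\sum_{k<n}\Big(\int_{t_k}^{t_{k+1}}K_i(t_n,s)\,ds\Big)F_i(z_1^k,\dots,z_i^k).
$$

The kernels are bounded, the solution is uniformly continuous, and $F$ is Lipschitz near its range. The discrete Grönwall inequality gives $\max_{i,n}|z_i^n-z_i(t_n)|\to0$ as the mesh tends to zero. For a fine mesh the segments $[z_i^n,z_i^{n+1}]$ avoid zero, so this recursion is a program. ∎

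### C.3 Proof of Lemma 4.1

We first record the properties of a regular field:

$$
\begin{gathered}
g(x)\ge0\text{ if }h(x)\ge0,\qquad f(e)=Re\text{ with }R\ge\alpha(e)\lambda_1,\\
Df(e)=\alpha(e)VP,\qquad \langle\zeta,f\rangle\text{ is nonconstant for every }\zeta\ne0.
\end{gathered} \tag{8}
$$

The first two follow from (3) and (4). For the third, note that $f(z)^\perp=\alpha(\hat z)V\hat z^\perp$ and that $h\circ f$ is critical at $e$. Indeed, $h\circ f$ is maximal there if all signs are positive, and it depends only on $h(\hat z)$ in block form.

If $\langle\zeta,f\rangle$ is constant, the third property forces $\zeta$ to be a multiple of $e$. But a token at $e$ puts strictly more attention mass on the pole $e$ than a token at $-e$ does. Hence $h(f(e))>h(f(-e))$, and $\zeta=0$.

If $z$ is not a negative multiple of $e$, the segment $[z,f(z)]$ avoids zero. Either $\langle z^\perp,f(z)^\perp\rangle>0$, or both endpoints are positive multiples of $e$. For $h(z)>0$, put $\rho(z)=|z^\perp|/h(z)$. Then $h(f(z))>0$ and

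$$
\rho(f(z))\le(\lambda_2/\lambda_1)\rho(z). \tag{9}
$$

Thus all iterates $f^k(y)$ belong to $\mathcal N_i$, and they converge uniformly to $Re$. Since $\|Df(Re)\|=\alpha(e)\lambda_2/R<1$, (L3) gives convergence in norm. Lemma 3.2(a) gives $e\in\mathcal N_i$. ∎

### C.4 Proof of Lemma 4.2

Call a subset of $\mathbb R^d$ invariant if every $Df(c)$ maps it into itself.

**Step 1: Subspaces.** Suppose that $L$ is a nonzero proper invariant subspace. Choose $0\ne a\in L$ and $0\ne\zeta\perp L$. For $c\notin\mathbb Ra$, the function $t\mapsto\langle\zeta,f(c+ta)\rangle$ has zero derivative. Letting $t\to\infty$ gives $\langle\zeta,f(c)\rangle=\langle\zeta,f(a)\rangle$. This contradicts (8).

**Step 2: Cones.** Let $\mathcal K$ be a nonzero closed convex invariant cone. By Step 1 it spans $\mathbb R^d$, so it has interior. As $f$ is analytic and nonconstant, $Df(a)\ne0$ for some nonzero $a\in\mathcal K$. Scale invariance gives $Df(c)c=0$. Hence, for every $v$,

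$$
\mathcal K\ni\varepsilon^{-1}Df(a+\varepsilon v)a=-Df(a+\varepsilon v)v\longrightarrow-Df(a)v\qquad(\varepsilon\downarrow0).
$$

The invariant subspace $\mathcal K\cap(-\mathcal K)$ is therefore nonzero. By Step 1, $\mathcal K=\mathbb R^d$.

**Step 3: Matrices.** Let $\mathcal R$ be the cone in the statement. It contains

$$
e_2e_2^\top=\lim_{k\to\infty}\big(Df(e)/(\alpha(e)\lambda_2)\big)^k.
$$

Step 2, applied to $\{a:ae_2^\top\in\mathcal R\}$, shows that $ae_2^\top\in\mathcal R$ for every $a$. The set $\{v:av^\top\in\mathcal R\text{ for all }a\}$ is a nonzero subspace preserved by every $Df(c)^\top$. Its orthogonal complement is zero by Step 1. Thus $\mathcal R$ contains all rank-one matrices and their sums. ∎

### C.5 Proof of Lemma 4.3

Consider auxiliary programs for one token. Their variable is $Y\in(\mathbb R^d)^{2d}$ near $\mathbf c$. The initial list consists of the $2d$ components of $Y$, the first is current, and a write applies $f$. We require moves to be legal at $\mathbf c$, and hence near it. The germs obtainable as nonnegative combinations form a convex cone $\mathcal G$.

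Every vector is the value at $\mathbf c$ of a germ in $\mathcal G$. Since $d\ge2$, any germ in $\mathcal G$ with nonzero value can be made current in two moves. Put

$$
\mathcal J=\overline{\{(\psi(\mathbf c),D\psi(\mathbf c)):\psi\in\mathcal G\}}.
$$

This convex cone projects onto $\mathbb R^d$. It is preserved by $(v,L)\mapsto(f(v),Df(v)L)$ for $v\ne0$. We show that it contains every pair $(v,L)$.

**Step 1: An obstruction gives a symmetry.** Let $\mathcal J_0=\{L:(0,L)\in\mathcal J\}$. For $L\in\mathcal J_0$ and $(v,L')\in\mathcal J$ with $v\ne0$,

$$
\mathcal J\ni t^{-1}\big(f(v),Df(v)(L'+tL)\big)\longrightarrow(0,Df(v)L)\qquad(t\to\infty).
$$

By Lemma 4.2, $\mathcal J_0$ is closed under left multiplication by every matrix. It therefore consists of all linear maps that vanish on some subspace $H\subset(\mathbb R^d)^{2d}$.

Fix $\eta\in H$. If $(v,L)$ and $(-v,L')$ lie in $\mathcal J$, then $L\eta=-L'\eta$. So $L\eta$ depends only on $v$; call it $Tv$. The map $T$ is additive and positively homogeneous, hence linear. Invariance of $\mathcal J$ gives $Tf(v)=Df(v)Tv$, and consequently

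$$
f(\exp(tT)v)=\exp(tT)f(v)\qquad(t\in\mathbb R,\ v\ne0). \tag{10}
$$

**Step 2: There is no such symmetry.** The range of $f$ is bounded and, by (8), spans $\mathbb R^d$. Thus $\exp(tT)$ is bounded for $t\in\mathbb R$. At $v=e$ we have $(RI-\alpha(e)VP)Te=0$. Since $R>\alpha(e)\lambda_2$, this gives $Te=0$.

Differentiating (10) in $v$ at $e$ now shows that $T$ commutes with $VP$. The latter is diagonal with distinct entries, so $T$ is real and diagonal. Boundedness forces $T=0$. Applying the definition of $T$ to the components of $Y$ gives $\eta=0$. Hence $H=0$, and $\mathcal J$ contains every pair.

**Step 3: Iteration.** The set of pairs before closure is convex and dense, so it also contains every pair. One auxiliary program therefore produces $\Pi=(\Pi_1,\dots,\Pi_{2d})$ with

$$
\Pi(\mathbf c)=\mathbf c,\qquad D\Pi(\mathbf c)=0,
$$

and ends with $\Pi_1$ current. Choose $\mathcal B$ so that this program is legal throughout $\mathcal B$ and $\|D\Pi\|\le1/2$ there.

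Substitute $Y=(y_1,\dots,y_{2d})$. By Lemma 3.2 and induction over the steps, every list entry belongs to $\mathcal C_i$ and every current function belongs to $\mathcal N_i$. Thus $\Pi(Y)$ again satisfies the hypotheses. By (L3), $\Pi^k(Y)\to\mathbf c$ in norm, which proves the lemma. ∎

### C.6 Proof of Lemma 4.4

(a) All nonzero constants belong to $\mathcal N_i$, because $\mathbb R^d\setminus\{0\}$ is path connected. For $y\in\mathcal C_i$ and $c\ne0$, we have $c+\varepsilon y\in\mathcal N_i$ for small $\varepsilon>0$. By (L1),

$$
\mathcal C_i\ni\frac{f(c+\varepsilon y)-f(c)}{\varepsilon}\longrightarrow Df(c)y. \tag{11}
$$

Lemma 4.2 shows that $\mathcal C_i$ is preserved by every matrix. Hence $\mathcal C_i=\mathcal A_i^d$ for a closed linear space $\mathcal A_i$ containing $1$.

As $f$ is bounded and nonconstant, $D^2f(c)[v,v]\ne0$ for some $c$ and $v$. For $\phi\in\mathcal A_i$,

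$$
\mathcal C_i\ni\frac{f(c+\varepsilon\phi v)+f(c-\varepsilon\phi v)-2f(c)}{\varepsilon^2}\longrightarrow\phi^2D^2f(c)[v,v].
$$

Thus $\mathcal A_i$ is closed under squares, and by polarization under products.

(b) For $v\in e^\perp$, let $\Psi(v)$ be the value of $F_i^\perp$ when token $j$ is at $s_je+v$, the other predecessors are parked, and token $i$ is at $e$. Its derivative at zero is a positive multiple of $V|_{e^\perp}$, so $\Psi$ is a local diffeomorphism.

For small $\varepsilon>0$, the function $s_je+\varepsilon y\in\mathcal N_j$ has the same direction as $s_je+v_\varepsilon$, where

$$
v_\varepsilon=\frac{\varepsilon y^\perp}{1+\varepsilon s_jh(y)}.
$$

Hence $\Psi(v_\varepsilon)\in\mathcal C_i$, and (L2) gives $v_\varepsilon\in\mathcal C_i$. Letting $\varepsilon\to0$ in $v_\varepsilon/\varepsilon$ gives $y^\perp\in\mathcal C_i$. If $y^\perp$ vanishes nowhere, (L2) also gives $1+\varepsilon s_jh(y)=\varepsilon|y^\perp|/|v_\varepsilon|\in\mathcal A_i$.

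(c) By Stone–Weierstrass, $\mathcal C_i$ is uniformly dense in the continuous $\mathbb R^d$-valued functions of $U_{\le i}$. Sample a homotopy from $e$ to the target so finely that successive maps differ by less than $1/4$. Keep the first sample equal to $e$. Approximate each other sample in $\mathcal C_i$ within a given $\varepsilon<1/4$. The resulting polygon vanishes nowhere, so its endpoint belongs to $\mathcal N_i$. ∎

### C.7 Proof of Theorem 4.5

**Step 1: Parking.** We claim that almost every $U^0$ has a neighbourhood on which $s_je\in\mathcal N_j$ for all $j$, with suitable signs.

Suppose this is known for the predecessors of token $j$, with $n_\pm$ of them at $\pm e$. Let $f$ be the parked field and put

$$
G(q)=(\lambda_1-\lambda_2)qE(q)+\lambda_1\big(n_+\exp(bq)-n_-\exp(-bq)\big).
$$

The hypotheses give $b>0$ and $(qE)'=E\cdot(1+2(m_0-m_1)q^2/\sqrt d)>0$. Hence $G'>0$ on $[-1,1]$.

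Assume $\langle u_j^0,e_2\rangle\ne0$ and solve $\dot y=V(y+|y|g(\hat y)e)$ with $y(0)=u_j^0$. The right side is a positive multiple of $f(y)$, and $y^\perp=\exp(tV)(u_j^0)^\perp$ never vanishes. Writing $q=h(\hat y)=\tanh\theta$, we obtain

$$
\dot\theta=\frac{G(q)}{E(q)}+(\lambda_2-\mu(t))q,
\qquad \mu(t)=\frac{\langle y^\perp,Vy^\perp\rangle}{|y^\perp|^2}.
$$

The factor $\lambda_2-\mu(t)$ decays exponentially and does not depend on the initial height.

At late times, $\theta$ can cross any fixed level with $G(\tanh\theta)\ne0$ in only one direction. So $\theta$ has a limit in $[-\infty,\infty]$, and a finite limit corresponds to the unique zero of $G$. If two solutions with the same $(u_j^0)^\perp$ have that finite limit, their difference solves $\dot\Delta=c(t)\Delta$ with $\lim c(t)>0$. They must then coincide. By Fubini, $\theta\to\pm\infty$ for almost every $u_j^0$. There are finitely many pairs $n_\pm$, so one null set covers them all.

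Suppose that $\theta\to s\infty$. Then $sG(s)>0$, since otherwise $sG\le0$ throughout $[-1,1]$ and $s\dot\theta$ has an integrable upper bound. Writing $f(se)=R\,se$, we have

$$
R-\alpha(se)\lambda_2=\alpha(se)\,sG(s)/E(1)>0,\qquad Df(se)=\alpha(se)VP.
$$

Thus $f$ is a contraction near $R\,se$.

A fine Euler polygon $y^{k+1}=y^k+c_kf(y^k)$, with constants $c_k>0$, takes $u_j^0$ to a direction close to $se$ and avoids zero. With the same constants, it does so on a neighbourhood of $U^0$, where its vertices belong to $\mathcal N_j$. Iterating $f$ and using (L3) gives $se\in\mathcal N_j$. This proves the claim.

**Step 2: The alternatives.** Consider $\mathcal C_i$ at the single input $U^0$. If it is not $\mathbb R^d$, it lies in a closed half-space. Lemma 3.2(c) then gives the first alternative.

Otherwise, replace $e$ by $-e$ if necessary so that the parked field of token $i$ is regular. Some program produces functions whose joint value at $U^0$ is $\mathbf c$, with the first one current. On a small product of closed balls, this program is legal and these functions take values in $\mathcal B$. We may also assume that Step 1 applies there and that every $u_j^\perp$ is nonzero.

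Lemmas 4.3 and 4.4(a),(b) put all coordinates of $U_{\le i}$ in $\mathcal A_i$. Every continuous map on a product of balls is null-homotopic. Lemmas 4.4(c), 3.2(b) and 3.1 now give the second alternative. Constant targets show that the alternatives exclude each other. ∎

### C.8 Proof of Lemma 5.3

**Step 1: The first token.** Condition (S) implies $\langle y,Ay\rangle>0$ for some $y$. Suppose otherwise, and put $\zeta=e-Ae$ and $\tau=\langle x,Ae\rangle$. Then $h(\zeta)\ge1$ and $\omega(x,e)\ge\exp\tau$. For every unit $x$ this gives

$$
\langle\zeta,x+\omega(x,e)e\rangle\ge h(x)-\tau+\exp\tau\ge0,
$$

contrary to (S).

For $2\le i\le p$, define the quadratic form

$$
Q_i(y)=\langle y,Ay\rangle+\tfrac12\log(i-1)|y|^2.
$$

Choose $w$ with nonzero coordinates such that $h(w)>0$, $Q_2(w)>0$, and $Q_i(V^kw)\ne0$ for all $i$ and all $k\in\mathbb Z$. The last requirement excludes only a null set. Let $u$ be the direction of $V^{-\ell}w$, with $\ell$ so large that $h(u)<\omega_*$. Set $u_1=u$.

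By the Vandermonde determinant, the vectors $V^ku$ with $k\ge1$ span $\mathbb R^d$. Let $\Gamma$ be the interior of the convex cone generated by $V^ku$, $k\ge0$. The set $\mathcal N_1$ contains all $V^ku$, all of $\Gamma$, and $e$.

We choose $u_i$ inductively. For $2\le j<i$ we already have $\mathcal N_j=\mathbb R^d\setminus\{0\}$. Put token 1 in direction $y$ and tokens $2,\dots,i$ in direction $x$. The output of token $i$ is then a positive multiple of $V\Xi(x,y)$, where

$$
\Xi(x,y)=(i-1)x+\omega(x,y)y,\qquad
\Xi(-y,y)=-(i-1)\big(1-\exp(-2Q_i(y))\big)y. \tag{12}
$$

**Step 2: The case $Q_i(V^ku)>0$ for all $k\ge0$.** Take $u_i=-u$. Induction using (12) gives $-V^ku\in\mathcal N_i$ for every $k$, since the connecting segments have negative height. In particular, $-e\in\mathcal C_i$.

With all predecessors at $e$, the output at $-u$ has positive height, because $h(u)<\omega_*$. Lemma 4.1 gives $e\in\mathcal N_i$. Now put token 1 at $V^ku$ and all the others at $e$. The output is a positive multiple of $V^{k+1}u$ plus a multiple of $e$. Therefore $\mathcal C_i$ contains $\pm V^{k+1}u$ for all $k\ge0$, and equals $\mathbb R^d$.

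**Step 3: The remaining case.** Since $Q_i(V^\ell u)>0$, the form $Q_i$ now takes both signs on $\Gamma$. A quadratic that changes sign on a segment has a simple root. So there is a unit vector $y_0\in\Gamma$ with $Q_i(y_0)=0$ and $n:=\nabla Q_i(y_0)\ne0$.

For some unit $y_1\in\Gamma$, the vector $v=V\Xi(-y_0,y_1)$ satisfies $\langle n,v\rangle\ne0$. Otherwise, analyticity would make $\omega(-y_0,y)\langle Vn,y\rangle$ constant on $\mathbb S$, although it takes both signs.

Set $u_i=-y_0-\delta v$ with $\delta>0$ small. The vector $v_\delta=V\Xi(\hat u_i,y_1)$ belongs to $\mathcal C_i$ and tends to $v$ as $\delta\to0$. For $0\le t\le2\delta$, let $x(t)$ be the direction of $u_i+tv_\delta$. Then $x(t)\in\mathcal N_i$ and $-x(t)\in\Gamma$. The quadratic $Q_i(u_i+tv_\delta)$ has endpoint values $\pm\delta\langle n,v\rangle+o(\delta)$. It therefore has a simple root $t_*\in(0,2\delta)$.

By (12), the map $(t,y)\mapsto\Xi(x(t),y)$ on $\mathbb R\times\mathbb S$ vanishes at $(t_*,-x(t_*))$. Its differential there is $(i-1)(\dot x+\dot y)+\dot\omega\,y$, with $\dot x,\dot y\perp y$. If this is zero, then $\dot y=-\dot x$ and $\dot\omega=0$. By (12) and simplicity of the root, $\dot t=0$, and hence $\dot y=0$.

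The differential is thus invertible. By the inverse function theorem, the available values of $\Xi$ cover a neighbourhood of zero. Again $\mathcal C_i=\mathbb R^d$. ∎

### C.9 Proof of Lemma 5.4

**The prefix.** Take the input from Lemma 5.3. For each $2\le i\le p$, one program produces functions whose joint value there is $\mathbf c$, with the first one current. Choose $\mathcal P$ so small that these programs remain legal and their values lie in the balls of Lemma 4.3 for positive signs. Also require $h(u_1)>0$ and $u_1^\perp\ne0$ on $\mathcal P$.

Lemma 4.1 gives $e\in\mathcal N_1$. Applying Lemma 4.3 to $i=2,\dots,p$ in turn shows that $e\in\mathcal N_i$ and that $\mathcal C_i$ contains all constants.

**The later tokens.** We prove the same two properties for $i>p$ by induction.

In case (i), we have $(i-1)\omega_*>1$. The field parked at $e$ thus has positive height everywhere, and Lemma 4.1 gives $e\in\mathcal N_i$. For every constant unit vector $y$, the output $F_i(e,y,\dots,y,e)$ is a positive multiple of

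$$
V\big(2e+(i-2)\omega(e,y)y\big).
$$

Since $(i-2)\omega_*>2$, these vectors lie in no closed half-space. They generate all constants.

In case (ii), choose $q_0\in(0,1)$ so that

$$
qE(q)+\exp(bq)>0>qE(q)+\exp(bq)-2\exp(-bq)\qquad(|q|\le q_0).
$$

The first inequality and Lemma 4.1 give $e\in\mathcal N_i$. Next park token 1 at $e$ and the other $i-2\ge2$ predecessors at $-e$. This field is regular with respect to $-e$, so the second inequality gives $-e\in\mathcal N_i$. The outputs $F_i(e,\pm e_k,e,\dots,e)$ supply the remaining constants.

**Separation.** By Lemma 4.4(b), $u_1\in\mathcal C_i$ for $i\ge2$. Applying the same statement to $\phi e_2$ shows that $\mathcal A_j\subset\mathcal A_i$ for $2\le j<i$. Since $u_j\in\mathcal C_j$, the algebra $\mathcal A_i$ contains all coordinates of $U_{\le i}$. These satisfy (7). ∎

### C.10 Proof of Lemma 5.5

We first show that, in a complete state and for $i\ge2$,

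$$
\text{every constant is a nonnegative combination of outputs }F_i(e,x,\dots,x),\ x\in\mathbb S. \tag{13}
$$

As $V$ is invertible, it suffices to find, for each $\zeta\ne0$, a unit vector $x$ with $\langle\zeta,(i-1)x+\omega(x,e)e\rangle<0$. If $h(\zeta)<0$, take $x=e$. Otherwise (S) gives $x$ with $\langle\zeta,x+\omega(x,e)e\rangle<0$. Then $\langle\zeta,x\rangle<0$, and this $x$ works.

Let $f$ be the field of token $i$ parked at $e$, and let $\phi=(\phi_\ell)$ satisfy (7). By (13), the functions

$$
\pm e_1,\dots,\pm e_d,\qquad
\psi_\ell=\frac{f(e+\varepsilon\phi_\ell e_2)-f(e)}{\varepsilon\alpha(e)\lambda_2} \tag{14}
$$

are nonnegative combinations of outputs. By (11), $\psi_\ell\to\phi_\ell e_2$ in norm. Since $\mathcal X$ is a product, (7) survives small Lipschitz perturbations that depend only on $U_{\le i}$. Fix $\varepsilon$ so that the second coordinates of the $\psi_\ell$ satisfy (7). For token 1, use the single function $e=F_1(e)/\lambda_1$.

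By Lemma 3.2(b), write close approximations of the finitely many outputs involved. Their combinations approximate (14) and use only new writes. Bring all current functions close to $e$, and then move each one to its newly written approximation of $e$. Discard everything except these combinations.

Suppose the errors are small enough. In the new state, Lemma 4.1 gives $e\in\mathcal N_1$, and Lemma 4.3 applies successively to tokens $2,\dots,N$. The approximations of the $\psi_\ell$ still give (7). The new state is complete. ∎

### C.11 Proof of Theorem 5.1

**Step 1: Reaching a target with a fixed radius.** Fix a complete state and $i\ge2$, and let $f$ be parked at $e$. By (8), there are $c_1,\dots,c_m\ne0$ such that the ranges of the $Df(c_\ell)$ span $\mathbb R^d$. The map

$$
\Theta(y_1,\dots,y_m)=\sum_{\ell=1}^m\big(f(y_\ell)-f(c_\ell)\big)
$$

therefore has a smooth right inverse near zero, with $|y_\ell-c_\ell|<|c_\ell|/2$.

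By (13), the constant $-\sum_\ell f(c_\ell)$ is a nonnegative combination of constant outputs. Let $M$ be the sum of its coefficients. Choose $r>0$ so small that, for every $i$, the closed ball of radius $(m+M)r$ lies in the domain of the right inverse. This choice depends only on $W,V,N$.

For $\Phi\in\mathcal H(\mathcal X)$ we can now write $r\Phi_i=\Theta(y_1,\dots,y_m)/(m+M)$. Each $y_\ell$ is a continuous function of $U_{\le i}$ close to $c_\ell$. By Stone–Weierstrass, it is a uniform limit of elements of $\mathcal N_i$. Thus $r\Phi_i$ is a uniform limit of *convex* combinations of outputs.

Write close approximations of these outputs. By Lemmas 4.4(c) and 3.2(b), bring each current function uniformly close to $\Phi_i$. Finally, move to the corresponding convex combination. This last move is legal when the errors are small. The coefficients sum to one, so Lemma 3.1 introduces no rescaling. The state remains complete by Lemma 3.2(a).

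**Step 2: The schedule.** Start from the complete state of Lemma 5.4. On $[k-1,k-\frac12]$, run the program of Lemma 5.5 and discard. On $[k-\frac12,k]$, run Step 1 for $\Phi^k$ with error less than $\varepsilon_k$. Lemma 3.1 gives smooth kernels, a unique global solution and (6). For $k\ge2$, every combination used during $[k-1,k]$ involves only outputs written after depth $k-2$. The kernels are therefore windowed.

**Step 3: The limit set.** The space $\mathcal H(\mathcal X)$ is separable. Let $\Phi^k$ visit each member of a countable dense subset infinitely often, and let $\varepsilon_k\to0$. Then every element of $\mathcal H(\mathcal X)$ is a limit point of the directions.

Conversely, each initial direction $\hat u_i$ is null-homotopic, since it either factors through a ball or omits $-e$. The solution is a homotopy from $\hat u_i$ to $x_i(t;\cdot)$. Uniform limits preserve continuity and causality. They also preserve null-homotopy, because two maps into $\mathbb S$ at uniform distance less than $2$ are homotopic. Every limit point thus belongs to $\mathcal H(\mathcal X)$. ∎

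### C.12 Proof of Theorem 5.2

Equation (2) is invariant under changing the sign of all tokens, so assume $h(u_1)>0$. Let $v_i(t)$ be the output of token $i$ along the solution, and let $f_i$ be its field parked at $e$. We claim that

$$
v_i(t)=f_i(z_i(t))+o(1)\ \text{ and }\ \liminf_{t\to\infty}h(v_i(t))>0
\quad\Longrightarrow\quad z_i(t)\to\lambda_1e. \tag{15}
$$

Outputs are bounded, so $L=\limsup\rho(v_i(t))$ is finite. For every $\varepsilon>0$, all late outputs lie in the convex cone $|v^\perp|\le(L+\varepsilon)h(v)$. Forgetting then gives $\liminf h(z_i(t))>0$ and $\limsup\rho(z_i(t))\le L$. By (9), $L\le(\lambda_2/\lambda_1)L$, so $L=0$. Hence $x_i\to e$ and $v_i\to\lambda_1e$. Using forgetting once more proves (15).

By Lemma 3.2(c), token 1 stays in the closed convex cone generated by the vectors $V^ku_1$. On that cone, $\rho\le\rho(u_1)$. So (15) applies and $z_1\to\lambda_1e$.

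(a) We now have $v_2=f_2(z_2)+o(1)$. If (S) fails, the range of $f_2$ lies in a closed half-space. By forgetting, so does every limit point of $z_2$. This is incompatible with (6) for a constant target outside that half-space and $\varepsilon_k\to0$. Every open set of inputs contains one with $h(u_1)\ne0$.

(b) For $i\ge2$ and every unit vector $x$,

$$
h(f_i(x))=\lambda_1\alpha(x)\big(h(x)+(i-1)\omega(x,e)\big)\ge\lambda_1\sigma(W)\min_{\mathbb S}\alpha>0.
$$

If all predecessors converge to $\lambda_1e$, then both hypotheses of (15) hold for token $i$. Induction on $i$ completes the proof. ∎
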